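\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\SC}{\mathrm{SC}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\est}{\hat\theta}
\newcommand{\err}{\mathfrak{R}}
\newcommand{\mypar}[1]{\smallskip\noindent\emph{#1}}

\title{The Price of Privatizing an Instance-Optimal Estimator\\ of a Bounded Nonparametric Functional}
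\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how much instance optimality can be lost to differential privacy. The setting is a bounded real functional on a model closed under bounded reweighting, such as the model of all distributions on a space. Suppose that a non-private estimator attains the local (two-point) minimax rate up to constants. For $\eps\le1$, we construct an $\eps$-differentially private estimator that, from $N$ samples, attains the private local rate for $N/\kappa$ samples, up to a constant factor and a polynomially small rounding error, where
\[\kappa=\widetilde O\bigl(\max\{1,\min\{\eps^{-1/2},\,N^{1/2}\eps^{3/4}\}\}\bigr).\]
For some functionals this value is necessary up to logarithms. The price is therefore polylogarithmic when $\eps\le N^{-2/3}$, and about $N^{1/5}$ at its worst.

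The upper bound comes from a black-box transformation, which is not computationally efficient. It privatizes any $n$-sample estimator with finitely many real outputs using $N=\widetilde O(n/\sqrt\eps+1/\eps)$ samples, where sample-and-aggregate uses about $n/\eps$. The result is accurate at $P$ whenever the original estimator is accurate on the bounded reweightings of $P$ within total variation distance $\widetilde O(1/(\eps N))$.
\end{abstract}

\section{Introduction}

Estimates computed from data about people can expose those people. Differential privacy \citep{DMNS06} limits this exposure by bounding the effect of any one record on the distribution of the output. Its statistical cost is usually measured in the worst case over a model, which may say little about the population at hand.

\citet{MSU22} studied a finer benchmark. The \emph{local rate} at a distribution $P$ is determined by how far the quantity of interest can move among distributions that no test can tell from $P$. An estimator is \emph{instance optimal} if it attains this rate at every $P$. Restricting to private tests gives the private local rate. Their central question was when private instance-optimal estimators exist. They built such estimators for regular one-parameter exponential families, and nearly optimal ones for tail rates. They also observed that the general mechanism of \citet{AD20}, which is nearly instance optimal for empirical quantities, cannot simply be applied to a good non-private estimator of a population quantity.

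This leaves open whether \emph{any} general transformation exists. If a problem has an instance-optimal estimator without privacy, must it have one with privacy? We measure the loss by a \emph{price} $\kappa$: with $N$ samples, the private estimator should attain the private local rate for $N/\kappa$ samples. The standard black-box guarantee of sample-and-aggregate \citep{NRS07} gives a price of about $\min\{1/\eps,\sqrt{\eps N}\}$, which is polynomial except when $\eps$ is near $1$ or near $1/N$.

We answer the question for bounded real functionals on models that are closed under bounded reweighting. Throughout, $\eps\in(0,1]$, and $\widetilde O$ hides logarithms of $N$ and of the number of possible outputs. Define
\begin{equation}\label{eq:kappa}
\kappa^*(N,\eps)=\max\bigl\{1,\min\{\eps^{-1/2},N^{1/2}\eps^{3/4}\}\bigr\}=
\begin{cases}
1 & \eps\le N^{-2/3},\\
N^{1/2}\eps^{3/4} & N^{-2/3}\le\eps\le N^{-2/5},\\
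\eps^{-1/2} & N^{-2/5}\le\eps\le1.
\end{cases}
\end{equation}
Our results are as follows.
\begin{itemize}
\item \emph{A black-box transformation with overhead $1/\sqrt\eps$} (Theorem~\ref{thm:blackbox}). Any $n$-sample estimator with finitely many real outputs can be made $\eps$-private with $N=\widetilde O(n/\sqrt\eps+1/\eps)$ samples. At each $P$, the private estimator inherits the accuracy that the original has on bounded reweightings of $P$ within total variation distance $\widetilde O(1/(\eps N))$. Up to a logarithm, this is the distance below which private tests cannot distinguish distributions anyway. Nothing depends on the size of the data domain.

\item \emph{A transfer theorem} (Theorem~\ref{thm:transfer}). For every bounded real functional on a model closed under bounded reweighting, non-private instance optimality implies private instance optimality at price $\widetilde O(\kappa^*)$, up to a constant factor and a polynomially small rounding error.

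\item \emph{A matching lower bound} (Theorem~\ref{thm:lower}). For large $N$ and each $\eps\ge N^{-2/3}$, we construct a functional on the model of all distributions on a finite set that has an instance-optimal non-private estimator, but private price $\Omega(\kappa^*)$. This holds even under $(\eps,\delta)$-privacy with $\delta\le\eps$.
\end{itemize}
These are statements about sample size; our estimator takes exponential time. The price $\kappa^*$ is a worst case over functionals, and particular problems can be cheaper. Parametric models are typically not closed under reweighting, and some closure assumption is necessary (Remark~\ref{rem:closure}).

\mypar{Subsampling after Deletions (Section~\ref{sec:deletions}).} A real-valued statistic can be released privately if it stays accurate after any $T\approx1/\eps$ records are deleted. Sample-and-aggregate ensures this by using so many blocks that most are untouched. We take $N\approx n\sqrt T$, so that a typical subsample of size $n$ meets about $\sqrt T$ deleted records. We show that the deletions, although chosen after seeing the data, have no more effect on a fixed test than a small reweighting of the \emph{population} (Theorem~\ref{thm:deletions}). A de Finetti argument yields reweightings at total variation distance about $\sqrt{T/N}$, which is too far for instance optimality. The main work is to bring this distance down to $O(T/N)$.

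\mypar{The Private Estimator (Section~\ref{sec:estimator}).} We take the median of the given estimator over all subsamples of size $n$, and release it with a mechanism whose error depends only on deletions.

\mypar{Optimality (Section~\ref{sec:lower}).} In the hard problem, the answer is secret-shared between pairs of data points, and can be verified against the rest of the sample. A small change to the population can neither hide the secret nor forge another. Changing a few records in the \emph{sample} can do both.

\subsection{Related Work}

\mypar{Local Rates.} The link between testing and estimation rates goes back to \citet{DL91}. \citet{DR18} developed it under local privacy. \citet{MSU22} did so under central privacy, using the optimal tests of \citet{CKMSU19}. Two-point rates need not be attainable even without privacy \citep{CV25}, so the hypothesis of our transfer theorem is a real one.

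\mypar{Black-Box Privatization.} Sample-and-aggregate \citep{NRS07} multiplies the sample size by about $1/\eps$. \citet{Smith11} showed that the loss can be recovered for suitable asymptotically normal estimators. A factor $1/\eps$ also appears in the reductions for distribution learning of \citet{Afzali26}. \citet{FDY22} and \citet{LRSS25} give mechanisms whose error is the variation of a function under deletions from the dataset. Our Lemma~\ref{lem:aggregate} is a version of their construction and is not new. \citet{SS25} and \citet{BLMS26} study the trade-off between samples and oracle calls in such mechanisms. The reductions of \citet{HKMN23} and \citet{AUZ23} start from an estimator that already tolerates corruptions chosen after seeing the sample. We assume accuracy only on i.i.d.\ data, and only with constant probability.

\mypar{Adaptive and Oblivious Corruptions.} The closest work to Theorem~\ref{thm:deletions} is that of \citet{BLMT22} and \citet{BV25}. They show that subsampling from a polynomially larger dataset makes an adaptive adversary no stronger than an oblivious one. The latter paper covers general corruption models and preserves the corruption level. We treat deletions only and give up a constant factor in that level. In return, the relation $N\approx n\sqrt T$ is optimal up to logarithms, which is what determines \eqref{eq:kappa}. \citet{CHLLN23} separated the two kinds of adversary for Gaussian mean testing.

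\mypar{Techniques.} Lemma~\ref{lem:condition} uses correlation rounding \citep{RT12}, as do \citet{BV25}. Controlling a nonlinear function through the complexity of its gradients is an idea from nonlinear large deviations \citep{CD16,Eldan18}. Lemma~\ref{lem:chain} combines Maurey's sampling method with chaining of mutual information \citep{AAV18}. Our lower bound uses the coupling method of \citet{ASZ18}, who found a factor $\eps^{-1/2}$ in uniformity testing. Data points that encode the whole distribution were used by \citet{BBKL23}.

\section{Local Estimation Rates and Differential Privacy}\label{sec:prelim}

The letter $C$ denotes an absolute constant that may change from line to line. Logarithms are natural. For a finite measure $\mu$, we write $|\mu|$ for its mass and $\mu h=\int h\,d\mu$. The Hellinger distance is $H(\mu,\nu)=\|\sqrt\mu-\sqrt\nu\|_2$. We write $[x]_\tau$ for $x$ clamped to $[-\tau,\tau]$.

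\subsection{Differential Privacy and Testing}

\begin{definition}[\citealp{DMNS06}]
A randomized algorithm $\mathcal A$ on $\cX^N$ is $(\eps,\delta)$-\emph{differentially private} (DP) if $\Pr[\mathcal A(X)\in E]\le e^\eps\Pr[\mathcal A(X')\in E]+\delta$ for every event $E$ and all $X,X'$ that differ in one entry. It is $\eps$-DP if $\delta=0$.
\end{definition}

Let $\SC(P,Q)$ be the least number of samples with which some test is correct with probability $3/4$ under both $P$ and $Q$. Let $\SC_\eps(P,Q)$ be the same quantity for $\eps$-DP tests.

\begin{lemma}\label{lem:facts}
Let $\delta\le\eps\le1$.
\begin{enumerate}
\item[(a)] $\TV(P^k,Q^k)\le\sqrt k\,H(P,Q)$ and $\SC(P,Q)\le C/H^2(P,Q)$.
\item[(b)] If two random datasets can be coupled to differ in $D$ entries on average, then the outputs of an $(\eps,\delta)$-DP algorithm on them are within total variation distance $3\eps D$. For $P^k$ and $Q^k$ one may take $D=k\,\TV(P,Q)$.
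\item[(c)] If $\SC_\eps(P,Q)>k>0$, then $\TV(P,Q)\le C\bigl(1/\sqrt k+1/(\eps k)\bigr)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is classical. For (b), one changed entry alters the probability of any event by at most $e^\eps-1+\delta\le3\eps$. For (c), count the samples in a set attaining $\TV(P,Q)$ and add Laplace noise of scale $1/\eps$. By Chebyshev's inequality, this test works with $C(1/\TV^2+1/(\eps\TV))$ samples.
\end{proof}

\subsection{Instance Optimality}

Fix a model $\cP$ and a functional $\theta:\cP\to\mathbb R$. The error $\err_n(P,\est)$ of an estimator is the $3/4$-quantile of $|\est(X)-\theta(P)|$ for $X\sim P^n$. For real $k>0$, the moduli of continuity are
\begin{align*}
\omega_k(P)&=\sup\{|\theta(P)-\theta(Q)|:Q\in\cP,\ \SC(P,Q)>k\},\\
\omega^\eps_k(P)&=\sup\{|\theta(P)-\theta(Q)|:Q\in\cP,\ \SC_\eps(P,Q)>k\}.
\end{align*}
The non-private and private local rates of \citet{MSU22} are $\omega_n(P)/2$ and $\omega_n^\eps(P)/2$; see their Proposition~2.1.

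\begin{definition}
For $a,b\ge1$, a non-private estimator is \emph{$(a,b)$-instance optimal} if $\err_n(P,\est)\le a\,\omega_{n/b}(P)$ for all $n$ and all $P\in\cP$.
\end{definition}

\subsection{Reweightings}

A model is \emph{closed under bounded reweighting} if, along with $P$, it contains every distribution that has a bounded density with respect to $P$. Examples are all distributions on a space, all distributions with a Lebesgue density, and all distributions with finite variance. We use the neighborhoods
\[\cN_r(P)=\{R:\ R\text{ is a distribution},\ R\le68P,\ \TV(R,P)\le r\}.\]
The constant $68$ is not optimized.

\section{Subsampling after Adversarial Deletions}\label{sec:deletions}

Let $f:\cX^n\to[0,1]$. For a dataset $S$, let $U_f(S)$ be the average of $f$ over ordered $n$-tuples drawn from $S$ without replacement, and set $U_f(S)=0$ if $|S|<n$. For $W\subseteq[N]$, let $X_W$ denote the corresponding entries of $X$.

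\begin{theorem}[Deletions Act Like Reweightings]\label{thm:deletions}
For every $\gamma\in(0,1)$ there is a constant $C_\gamma$ with the following property. Let $n,T,N$ be positive integers with $N\ge C_\gamma(T+n\sqrt T\log^2N)$. Then for every measurable $f:\cX^n\to[0,1]$ and every $P$,
\[\E_{X\sim P^N}\max_{|W|=N-T}U_f(X_W)\ \le\ \sup_{R\in\cN_{C_\gamma T/N}(P)}R^nf+\gamma.\]
\end{theorem}

This section proves the theorem from five lemmas, whose proofs are in Appendix~\ref{app:deletions}.

\subsection{Reductions and Parameters}

We may assume that $\cX$ is finite and that $P$ is positive on it. Indeed, for any $\xi>0$ there are a finite partition of $\cX$ and a $[0,1]$-valued $f'$, constant on products of cells, with $P^n|f-f'|\le\xi$. Replacing $f$ by $f'$ changes the left side by at most $N^n\xi$ and the right side by at most $68^n\xi$. A reweighting of the cells lifts to a reweighting of $P$ with the same density bound and distance. Discard null cells and let $\xi\to0$.

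Put $\eta=T/N$. A random $n$-tuple from $X$ lies in $W$ with probability at least $1-n\eta$, so $U_f(X_W)\le U_f(X)+n\eta$. This proves the theorem when $n\eta\le\gamma$, and we assume from now on that $n\eta>\gamma$. Set
\[r=A\eta,\qquad m=\lceil32n/\gamma\rceil,\qquad t=mr,\qquad\tau=1/t,\qquad\rho=mt/N.\]
The constant $A\ge1/\gamma$ will be chosen in terms of $\gamma$, and $C_\gamma$ after it. Since
\begin{equation}\label{eq:rho}
\sqrt\rho\,\log^2N=\frac{m\sqrt{AT}\log^2N}{N}\le\frac{33\sqrt A}{\gamma\,C_\gamma},
\end{equation}
we may assume that $r\le1/2$, $\rho\le1$ and $1\le t\le m\le N$. Constants called $C$ depend on neither $A$ nor $\gamma$.

For a measure $V$ on $\cX$, let $\KL(V\|P)=\sum_xP(x)\psi(V(x)/P(x))$, where $\psi(u)=u\log u-u+1$. Since $\psi(u)\ge(\sqrt u-1)^2$, we have $H^2(V,P)\le\KL(V\|P)$.

\subsection{Smoothing the Test}

Let $\bar f(S)$ be the expectation of $U_f(S')$, where $S'$ keeps each point of $S$ independently with probability $1/2$. Put $\phi(S,x)=\bar f(S+x)-\bar f(S)\in[-1,1]$. Let $S\sim\Poi(mV)$ be the multiset whose counts are independent Poisson variables with means $mV(x)$, and define
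\[F(V)=\E\bar f(S),\qquad g_V(x)=\E\phi(S,x),\qquad v_V(x)=\E\phi(S,x)^2.\]

\begin{lemma}\label{lem:smooth}
The function $F$ is smooth, takes values in $[0,1]$, and satisfies:
\begin{enumerate}
\item[(a)] $F(V)=\Pr[\Poi(m|V|/2)\ge n]\cdot(V/|V|)^nf$ for $V\ne0$;
\item[(b)] $\partial F/\partial V(x)=m\,g_V(x)$;
\item[(c)] $\sum_xV(x)v_V(x)\le1/m$.
\end{enumerate}
\end{lemma}

\subsection{From Samples to Measures}

After conditioning on part of the data and on which of those records were deleted, the next few records are nearly independent. Below, $L$ is the information conditioned on, $P'$ is the conditional law of the next record, and $K$ is the part of that law which is kept.

\begin{lemma}\label{lem:condition}
If $C_\gamma$ is large enough, there are a random variable $L$ with finitely many values, a distribution $P'$, and a measure $K\le P'$, both determined by $L$, such that:
\begin{enumerate}
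\item[(a)] $\E\max_WU_f(X_W)\le\E F(K)+\gamma/2$;
\item[(b)] $\E\|P'-K\|_1=\eta$ and $\E\,\KL(P'\|P)\le\eta$;
\item[(c)] if $Y$ is generated from $L$ with fresh randomness, then $\E\,\KL\bigl(\E[P'\mid Y]\,\|\,P\bigr)\le2I(L;Y)/N$.
\end{enumerate}
\end{lemma}

Part (b) bounds $\E\,\TV(P',P)$ only by $\sqrt\eta$. Part (c) says that the difference between $P'$ and $P$ is hard to see without learning a lot about $L$. We use it to move $P'$ back to $P$ while losing little in $F$.

\subsection{Interpolating Back to the Population}

For each value of $L$ and each $s\in[0,1]$, define
\[Q_s=sP'+(1-s)P,\qquad M_s=sP'+34(1-s)P,\qquad
\Phi(s)=\max_{0\le V\le M_s}\Bigl\{F(V)-\frac{\|V-Q_s\|_1}{r}\Bigr\}.\]
The choice $V=Q_s$ is feasible and $0\le F\le1$, so every maximizer satisfies
\begin{equation}\label{eq:close}
\|V-Q_s\|_1\le r.
\end{equation}

\begin{lemma}\label{lem:path}
The function $\Phi$ is Lipschitz. Let $s\in(0,1)$, let $V$ be a maximizer at $s$, and write $g=g_V$. Then $V\ge sP'$ on $\{g>\tau\}$, and $\KL(V\|P)\le C(r+\KL(P'\|P))$. If $\Phi$ is differentiable at $s$, then
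\[\Phi'(s)=m\,(P'-P)[g]_\tau+m\,(P'-34P)(g-\tau)_+.\]
\end{lemma}

The next two lemmas bound these two terms. In both, $s\in(0,1)$ is fixed, and $g=g_V$ for a maximizer $V$ chosen as a function of $L$.

\begin{lemma}\label{lem:chain}
$m\,\E(P'-P)[g]_\tau\le C\sqrt{\eta/r}+C\sqrt\rho\log N$.
\end{lemma}

\begin{lemma}\label{lem:excess}
$m\,\E(P'-34P)(g-\tau)_+\le C\eta/r+C\sqrt{\rho/s}\,\log^2N$.
\end{lemma}

The reason for the first bound is the following balance. An average over $k$ Poisson samples approximates $g$ with squared error $1/(mk)$, and reveals $O(kt)$ nats about $L$. The product of these quantities does not depend on $k$, so each dyadic scale contributes only $O(\sqrt\rho)$.

\begin{proof}[Proof of Theorem~\ref{thm:deletions}]
The measure $K$ is feasible at $s=1$, so $\E F(K)\le\E\Phi(1)+\eta/r$.

Let $V$ be a maximizer at $s=0$. Then $V\le34P$, and $\|V-P\|_1\le r\le1/2$ by \eqref{eq:close}. Hence $R=V/|V|$ satisfies $R\le68P$ and $\|R-P\|_1\le2r$. By Lemma~\ref{lem:smooth}(a), $\Phi(0)\le\sup_{R\in\cN_r(P)}R^nf$.

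Since $L$ has finitely many values, for almost every $s$ the derivative formula holds for all of them. Integrating Lemmas~\ref{lem:chain} and~\ref{lem:excess} over $s$ gives
\[\E F(K)\le\sup_{R\in\cN_r(P)}R^nf+\frac{C}{\sqrt A}+C\sqrt\rho\,\log^2N.\]
Choose $A$ so that the second term is at most $\gamma/4$. By \eqref{eq:rho}, we can then choose $C_\gamma\ge2A$ so that the third is at most $\gamma/4$. Lemma~\ref{lem:condition}(a) completes the proof.
\end{proof}

\section{The Private Estimator and Uniform Achievability}\label{sec:estimator}

\subsection{A Black-Box Transformation}

\begin{theorem}[Privatization with Overhead $1/\sqrt\eps$]\label{thm:blackbox}
There is an absolute constant $C$ with the following property. Let $\cY\subset\mathbb R$ be finite, let $\est:\cX^n\to\cY$ be a possibly randomized estimator, let $\eps\in(0,1]$, and put $T=\lceil4\log(20|\cY|)/\eps\rceil$. Suppose that
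\[N\ge C\bigl(T+n\sqrt T\log^2N\bigr).\]
Then there is an $\eps$-DP algorithm $\mathcal A:\cX^N\to\cY$ such that, for every distribution $P$ and every interval $I$,
\[\Pr_{X\sim R^n}[\est(X)\in I]\ge\tfrac34\ \text{ for all }R\in\cN_{CT/N}(P)
\quad\Longrightarrow\quad\Pr_{X\sim P^N}[\mathcal A(X)\in I]\ge0.9.\]
\end{theorem}

The algorithm is Algorithm~\ref{alg:main}. It uses no knowledge of $P$, of $I$, or of any model.

\begin{algorithm}[ht]
\caption{Private median over subsamples}\label{alg:main}
\begin{algorithmic}[1]
\Require Dataset $X\in\cX^N$, estimator $\est$, parameters $\eps$ and $T$
\State Let $\est'$ be the median of $49$ independent runs of $\est$ on disjoint blocks of $n$ points.
\State For $|W|=N-T$, let $G(W)\in\cY$ be the lower median of $\est'$ on a random $49n$-tuple from $X_W$.
\State For $k=0,\dots,T$, let $u_k=\min_{|D|=N-k}\ \max_{W\subseteq D,\,|W|=N-T}G(W)$.
\State Let $q(y)=\min\bigl\{\#\{k:u_k\le y\},\ \#\{k:u_k\ge y\}\bigr\}$.
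\State \Return $y\in\cY$ with probability proportional to $\exp(\eps q(y)/2)$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}[after \citealp{FDY22,LRSS25}]\label{lem:aggregate}
Algorithm~\ref{alg:main} is $\eps$-DP. With probability at least $0.95$, its output lies between $\min_WG(W)$ and $\max_WG(W)$.
\end{lemma}
\begin{proof}
Let $X$ and $X'$ agree outside entry $i$, and let $k<T$. Take a set $D$ attaining $u_k(X)$ and remove $i$ from it, or any element if $i\notin D$. This shows that $u_{k+1}(X')\le u_k(X)$. The same holds with $X$ and $X'$ exchanged, so each count in Step~4 changes by at most one. Privacy follows from the usual analysis of the exponential mechanism.

Taking $X'=X$ shows that $u_k$ is non-increasing, so $q(u_{\lfloor T/2\rfloor})\ge T/2$. Every $y$ outside $[u_T,u_0]=[\min G,\max G]$ has $q(y)=0$. Such a $y$ is returned with probability at most $|\cY|e^{-\eps T/4}\le1/20$.
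\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:blackbox}]
For $x\in\cX^{49n}$, let $f(x)=\Pr[\est'(x)\notin I]$. By Hoeffding's inequality, $R^{49n}f\le e^{-49/8}<0.01$ throughout the neighborhood. Apply Theorem~\ref{thm:deletions} with $\gamma=0.01$, and then Markov's inequality. With probability at least $0.96$, we have $U_f(X_W)<1/2$ for every $W$ of size $N-T$. On this event every $G(W)$ lies in $I$, and Lemma~\ref{lem:aggregate} finishes the proof.
\end{proof}

\begin{example}[Testing]
Suppose that a test for two composite hypotheses uses $n$ samples, and is correct with probability $3/4$ on $\cN_r(P)$ for every $P$ in either hypothesis, where $r\le1$. Then there is an $\eps$-DP test with $\widetilde O(n/\sqrt\eps)+O(1/(r\eps))$ samples.
\end{example}

\begin{example}[The empirical mean]
Let $P$ be Gaussian with mean $\mu\in[0,1]$ and unit variance. For $r\le1/2$, every $R\in\cN_r(P)$ has variance at most $68$ and mean within $O(r\sqrt{\log(1/r)})$ of $\mu$. Applying Theorem~\ref{thm:blackbox} to the empirical mean, rounded to a grid of spacing $1/N$ in $[0,1]$, gives error $\widetilde O(N^{-1/2}\eps^{-1/4}+1/(\eps N))$. This is optimal up to logarithms for $\eps\le N^{-2/3}$. For larger $\eps$, estimators designed for the mean do better.
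\end{example}

\subsection{Transferring Instance Optimality}

\begin{theorem}[Transfer Theorem]\label{thm:transfer}
Let $\cP$ be closed under bounded reweighting, and suppose that $\theta:\cP\to[0,1]$ has an $(a,b)$-instance optimal non-private estimator. For all $N\ge3$, $\eps\in(0,1]$ and $\zeta\in(0,1/N]$, there is an $\eps$-DP estimator $\mathcal A$ such that, for every $P\in\cP$,
\[\err_N(P,\mathcal A)\le(2a+1)\,\omega^\eps_{N/\kappa}(P)+\zeta,
\qquad\text{where }\kappa=C_0\,b\,\kappa^*(N,\eps)\log^{5/2}(1/\zeta)\]
and $C_0$ is an absolute constant.
\end{theorem}

\begin{proof}
Write $\Lambda=\log^{5/2}(1/\zeta)$, $k=\lfloor N/\kappa\rfloor$ and $\omega=\omega^\eps_{N/\kappa}(P)$. We fix a large constant $C_1$, and then take $C_0$ much larger.

Suppose that $\eps N\le C_1\Lambda$. Then $3\eps k<1/2$, so by Lemma~\ref{lem:facts}(b) no two distributions can be privately distinguished with $k$ samples. The constant estimator $\theta(Q_0)$, for any fixed $Q_0\in\cP$, has error at most $\omega$.

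Otherwise, clamp the non-private estimator to $[0,1]$ and round it down to a multiple of $\zeta$. Theorem~\ref{thm:blackbox} then applies with $T\le C\log(1/\zeta)/\eps$ and a positive integer $n\ge N\sqrt\eps/(C\Lambda)$.

Let $R\in\cN_{CT/N}(P)$, so that $R\in\cP$. Let $Q\in\cP$ satisfy $\SC(R,Q)>n/b$; this includes $Q=R$. By Lemma~\ref{lem:facts}(a), $H^2(R,Q)\le Cb/n$. By parts (a) and (b), the acceptance probabilities of an $\eps$-DP test under $P^k$ and $Q^k$ differ by at most
\[3\eps k\,\TV(P,R)+\min\{\sqrt k,3\eps k\}\,H(R,Q)
\le\frac{C\Lambda}{\kappa}+C\min\biggl\{\sqrt{\frac{b\Lambda\eps^{-1/2}}{\kappa}},\ \frac{\sqrt{b\Lambda}\,N^{1/2}\eps^{3/4}}{\kappa}\biggr\}<\frac12.\]
Hence $\SC_\eps(P,Q)>N/\kappa$, and so $|\theta(P)-\theta(Q)|\le\omega$. It follows that $|\theta(P)-\theta(R)|\le\omega$ and $\omega_{n/b}(R)\le2\omega$.

Under $R^n$, the rounded estimator is therefore within $(2a+1)\omega+\zeta$ of $\theta(P)$ with probability at least $3/4$. Apply Theorem~\ref{thm:blackbox} to this interval.
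\end{proof}

\section{A Matching Lower Bound}\label{sec:lower}

\begin{theorem}[The Price $\kappa^*$ Is Necessary]\label{thm:lower}
There is an absolute constant $a_0$ such that the following holds. For every $a\ge1$ there are $c>0$ and $N_0$ such that, whenever $N\ge N_0$ and $N^{-2/3}\le\eps\le1$, there are a finite set $\cX$ and a $[0,1]$-valued functional $\theta$ on the model of all distributions on $\cX$ for which:
\begin{enumerate}
\item some non-private estimator is $(a_0,1)$-instance optimal;
\item for every $(\eps,\delta)$-DP estimator $\mathcal A$ with $\delta\le\eps$, there is a distribution $P$ with
\[\err_N(P,\mathcal A)>a\,\omega^\eps_{N/(c\kappa^*)}(P)+1/N.\]
\end{enumerate}
\end{theorem}

\subsection{A Hard Testing Problem}

The following lemma is proved in Appendix~\ref{app:lower}.

\begin{lemma}\label{lem:hard}
For every $\beta\in(0,1)$ there is $C_\beta$ such that, for all integers $N\ge1$ and $k\ge C_\beta$, there are finite families $\cP_0,\cP_1$ on a finite set $\cX_0$ with these properties.
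\begin{enumerate}
\item[(a)] Some test on $n\le C_\beta\sqrt k$ samples outputs $j$ with probability at least $1-\beta$ under every distribution within total variation distance $1/20$ of $\cP_j$, for $j=0,1$.
\item[(b)] There are priors on $\cP_0$ and $\cP_1$ under which the datasets of size $N$ can be coupled to differ in at most $N^2/(16k)$ entries on average.
\end{enumerate}
\end{lemma}

Take $k=\lceil2\eps N^2\rceil$. By Lemma~\ref{lem:facts}(b), no $(\eps,\delta)$-DP test on $N$ samples, with $\delta\le\eps$, has advantage more than $0.1$ between the two priors. Yet $n=O(N\sqrt\eps)$ samples suffice without privacy. So the overhead $1/\sqrt\eps$ in Theorem~\ref{thm:blackbox} is necessary, even for estimators that are accurate on a whole total variation ball of constant radius.

\subsection{From the Test to a Functional}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Apply Lemma~\ref{lem:hard} with $\beta=1/(20a)$ and $k=\lceil2\eps N^2\rceil$, which exceeds $C_\beta$ for large $N$. Let $\cX=\cX_0\times\{0,1\}$, and call the second coordinate the coin. Let $\Psi(P)$ be the probability that the test outputs $1$ on the first coordinates of $n$ samples from $P$. Define
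\[\alpha(P)=\arcsin\sqrt{P(\text{coin}=1)},\qquad\vartheta(P)=\Psi(P)+2\sqrt n\,\alpha(P),\qquad\theta=\frac{\vartheta}{5\sqrt n}\in[0,1].\]
We compute errors and moduli for $\vartheta$.

\mypar{The non-private rate.} Fix $P$ and a sample size $\ell$, and put $\Delta=1/(4\sqrt\ell)$. Let $Q$ have the same conditional laws given the coin as $P$, with $|\alpha(Q)-\alpha(P)|=\Delta$. An undefined conditional law may be chosen arbitrarily. Then $H(P,Q)=2\sin(\Delta/2)\le\Delta$. Lemma~\ref{lem:facts}(a) gives $\SC(P,Q)>\ell$ and $|\Psi(P)-\Psi(Q)|\le\sqrt n\Delta$. Thus
\[\omega_\ell(P)\ge\sqrt n\,\Delta=\tfrac14\sqrt{n/\ell}.\]
Estimate $\Psi$ by averaging the test over $\lfloor\ell/n\rfloor$ disjoint blocks, or by $0$ if $\ell<n$. The mean squared error is $O(n/\ell)$. Estimate $\alpha$ by plugging in the empirical law of the coin. The expected squared Hellinger distance of this law from the truth is at most $1/\ell$, so the mean squared error is $O(1/\ell)$. Markov's inequality gives error $O(\sqrt{n/\ell})$ for $\vartheta$, which proves the first claim.

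\mypar{The private rate.} Let $P$ be the product of a member of $\cP_j$ with a fair coin, and let $N'=N/(c\kappa^*)$. In this range of $\eps$, $\kappa^*=\min\{\eps^{-1/2},N^{1/2}\eps^{3/4}\}$. If $\SC_\eps(P,Q)>N'$, then Lemma~\ref{lem:facts}(c) gives
\[\TV(P,Q)\le\frac{C(\sqrt c+c)}{\sqrt{N\sqrt\eps}}.\]
Since $n\le2C_\beta N\sqrt\eps$, we can choose $c$, depending only on $a$, so that $\TV(P,Q)\le\beta/(4\sqrt n)\le1/20$. Then $|\Psi(P)-\Psi(Q)|\le\beta$ by Lemma~\ref{lem:hard}(a), and $|\alpha(P)-\alpha(Q)|\le2\TV(P,Q)$. Hence $a\,\omega^\eps_{N'}(P)\le2a\beta=0.1$.

An error of $1/N$ in $\theta$ is an error of $5\sqrt n/N\le0.1$ in $\vartheta$, for large $N$. If the second claim failed, some private estimator would be within $0.2$ of $\vartheta(P)$ with probability $3/4$ at every such $P$. But $\vartheta(P)$ is within $\beta\le0.05$ of $j+\pi\sqrt n/2$. Attaching fair coins to the data and thresholding the estimate would then give a private test between the two priors with advantage at least $1/2$, a contradiction.
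\end{proof}

\begin{remark}[Closure is needed]\label{rem:closure}
For general models and $\eps N\ge1$, the price can be of order $\min\{1/\eps,\sqrt{\eps N}\}$, as for sample-and-aggregate. In the notation of Appendix~\ref{app:lower}, take $n=\lceil30\eps N\rceil$. Let the first coordinate be the polynomial $y$ itself with probability $1/n$, and a uniform point of its graph otherwise. Let the coin be independent with arbitrary bias, and let the model contain only these distributions. Put $\vartheta=j+\sqrt n\,\alpha$, where $j\in\{0,1\}$ is the label of $y$.

With $\ell\ge3n$ samples, $y$ is observed with probability at least $0.95$. So the non-private error is $O(\sqrt{n/\ell})$ for every $\ell$, which is again instance optimal. The coupling now changes $N/n$ entries on average, so the label cannot be found privately. Distributions with different $y$ are at total variation distance at least $1/2$, so the private modulus is small once $N'$ is a large multiple of $\max\{n,\sqrt n/\eps\}$. The ratio $N/N'$ is the stated price.
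\end{remark}

\appendix

\section{Proofs for Section~\ref{sec:deletions}}\label{app:deletions}

\subsection{Proof of Lemma~\ref{lem:smooth}}

Keeping each point of $\Poi(mV)$ with probability $1/2$ gives $\Poi(mV/2)$. Given its size, its points are i.i.d.\ from $V/|V|$. This proves (a). Smoothness and (b) follow by differentiating the Poisson probabilities term by term.

For (c), fix $S=\{x_1,\dots,x_\ell\}$. View $U_f(S')$ as a function of the $\ell$ independent signs that say which points are kept. Its correlation with the $i$th sign is
\[\tfrac12\bigl(\E[U_f(S')\mid i\text{ kept}]-\E[U_f(S')\mid i\text{ dropped}]\bigr)=\bar f(S)-\bar f(S-x_i).\]
By Bessel's inequality, $\sum_i\phi(S-x_i,x_i)^2\le1$. The Poisson (Mecke) identity $\E\sum_{x\in S}h(S-x,x)=m\sum_xV(x)\,\E h(S,x)$, applied with $h=\phi^2$, gives (c).\qed

\subsection{Proof of Lemma~\ref{lem:condition}}

Choose $W$ uniformly among the maximizers of $U_f(X_W)$. Put $B_i=\mathbf 1\{i\notin W\}$ and $Z_i=(X_i,B_i)$. The sequence $(Z_i)$ is exchangeable, and $\E B_i=\eta$. Write $\Ent$ for Shannon entropy, and let
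\[h_\eta=\Ent(B_1)\le\eta\log(e/\eta)\le2\eta\log N,\qquad J=\lfloor N/(4\log N)\rfloor.\]
For large $C_\gamma$ we have $2n\le J\le N/2$.

\mypar{Information about the remaining records.} Let $j\le J$, and let $Y$ be generated from $Z_{\le j}$ with fresh randomness. The $X_i$ are independent, and the pairs $(X_i,Y)$ for $i>j$ have the same law. Therefore
\begin{equation}\label{eq:info}
I(X_{j+1};Y)\le\frac{I(X_{>j};Y)}{N-j}\le\frac{2I(X_{>j};Y)}{N}.
\end{equation}
Moreover, $I(X_{>j};Z_{\le j})=I(X_{>j};B_{\le j}\mid X_{\le j})\le jh_\eta$. Hence
\begin{equation}\label{eq:info2}
I(X_{j+1};Z_{\le j})\le2Jh_\eta/N\le\min\{h_\eta,\eta\}.
\end{equation}

\mypar{The choice of $j$.} The entropies $e_j=\Ent(Z_{j+1}\mid Z_{\le j})$ are non-increasing, by exchangeability. We have $e_0\le\Ent(P)+h_\eta$, and $e_J\ge\Ent(P)-h_\eta$ by \eqref{eq:info2}. So some $j\le J-2n$ satisfies
\[e_j-e_{j+2n}\le\frac{2h_\eta}{\lfloor J/(2n)\rfloor}\le\frac{8nh_\eta}{J}.\]
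For this $j$, set
\[L=Z_{\le j},\qquad P'(x)=\Pr[X_{j+1}=x\mid L],\qquad K(x)=\Pr[X_{j+1}=x,\,B_{j+1}=0\mid L].\]
Part (b) follows from $\E B_{j+1}=\eta$ and \eqref{eq:info2}. Since $\E[P'\mid Y]$ is the law of $X_{j+1}$ given $Y$, part (c) follows from \eqref{eq:info} and data processing.

\mypar{Part (a).} Given $L$, the variables $Z_{j+1},\dots,Z_{j+2n}$ have equal marginals. The expected divergence of their joint law from the product of these marginals is
\[\sum_{i=0}^{2n-1}(e_j-e_{j+i})\le\frac{16n^2h_\eta}{J}.\]
By Pinsker's inequality, the expected total variation distance is at most $12n\sqrt T\log N/N\le12/C_\gamma$.

Consider the statistic that evaluates $f$ on the first $n$ kept points among these $2n$, and is zero if fewer than $n$ are kept. Given $B$ and the multiset of the $Z_i$, the kept points appear in uniformly random order. Fewer than $n$ are kept with probability at most $2\eta$, by Markov's inequality. So the statistic has expectation at least $\E U_f(X_W)-2\eta$.

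Under the product law, its conditional expectation is at most $(K/|K|)^nf$ when $K\ne0$. We have $\Pr[|K|<1/2]\le2\eta$. If $|K|\ge1/2$, then $m|K|/2\ge8n/\gamma$, and Chebyshev's inequality with Lemma~\ref{lem:smooth}(a) gives $(K/|K|)^nf\le F(K)+\gamma/4$. Altogether,
\[\E U_f(X_W)\le\E F(K)+\gamma/4+4\eta+12/C_\gamma.\]
Since $\eta\le1/C_\gamma$, this proves (a).\qed

\subsection{Proof of Lemma~\ref{lem:path}}

By Lemma~\ref{lem:smooth}(b), $F$ is $m$-Lipschitz in $\ell_1$. If $V$ is feasible at $s$, then $\min\{V,M_{s'}\}$ is feasible at $s'$ and is within $35|s-s'|$ of $V$ in $\ell_1$. So $\Phi$ is Lipschitz.

For $s\in(0,1)$ we have $0<Q_s<M_s$ in every coordinate. Recall that $1/r=m\tau$. Optimality of $V$ in the coordinate $x$ gives the second column of the following table.
\[
\begin{array}{l|l|l|l}
\text{position of }V(x)&\text{optimality}&V_{s'}(x)&\text{contribution to the derivative}\\\hline
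V<Q_s&g\le-\tau&V(x)&-m\tau(P'-P)\\
V=Q_s&|g|\le\tau&Q_{s'}(x)&mg\,(P'-P)\\
Q_s<V<M_s&g=\tau&V(x)&m\tau(P'-P)\\
V=M_s&g\ge\tau&M_{s'}(x)&m\tau(P'-P)+m(g-\tau)(P'-34P)
\end{array}
\]
In particular, $g>\tau$ forces $V=M_s\ge sP'$.

The third column defines a measure $V_{s'}$ that is feasible for all $s'$ near $s$. Its objective value is a smooth function of $s'$, is at most $\Phi(s')$, and equals $\Phi(s)$ at $s'=s$. If $\Phi'(s)$ exists, it therefore equals the derivative of this function. Summing the last column over $x$ gives the stated formula.

For the divergence bound, let $u,w,q$ be the densities of $V,P',Q_s$ with respect to $P$ at a point. If $u>34$, then $u\le w$, so $\psi(u)\le\psi(w)$. If $u\le34$, then, since $q$ lies between $1$ and $w$,
\[\psi(u)\le C(\sqrt u-1)^2\le C\bigl(|u-q|+(\sqrt q-1)^2\bigr)\le C\bigl(|u-q|+\psi(w)\bigr).\]
Integrate against $P$ and use \eqref{eq:close}.\qed

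\subsection{Proof of Lemma~\ref{lem:chain}}

For finite measures $\mu,\nu$ and a bounded function $h$, expanding $\sqrt\mu=\sqrt\nu+(\sqrt\mu-\sqrt\nu)$ gives
\begin{align}
\mu h^2&\le2\nu h^2+2\|h\|_\infty^2H^2(\mu,\nu),\label{eq:h1}\\
|\mu h-\nu h|&\le2H(\mu,\nu)\sqrt{\nu h^2}+\|h\|_\infty H^2(\mu,\nu).\label{eq:h2}
\end{align}
Lemmas~\ref{lem:path} and~\ref{lem:condition}(b) give $\E H^2(V,P)\le\E\,\KL(V\|P)\le Cr$.

Given $L$, draw independent $S_1,S_2,\ldots\sim\Poi(mV)$. Put $Y_k=(S_1,\dots,S_k)$ and $P_k=\E[P'\mid Y_k]$. Comparing with the fixed law $\Poi(mP)^k$ gives $I(L;Y_k)\le km\,\E\,\KL(V\|P)\le Ckt$. By Lemma~\ref{lem:condition}(c),
\begin{equation}\label{eq:Pk}
\E H^2(P_k,P)\le Ckt/N.
\end{equation}
If a function $h$ on $\cX$ is determined by $Y_k$, then $\E P'h=\E P_kh$.

Now let
\[h=[g]_\tau,\qquad h_k(x)=\Bigl[\frac1k\sum_{i\le k}\phi(S_i,x)\Bigr]_\tau.\]
Clamping is $1$-Lipschitz, so Lemma~\ref{lem:smooth}(c) gives $\E V(h_k-h)^2\le1/(mk)$ and $Vh^2\le1/m$. Apply \eqref{eq:h1}, and note that $\tau^2r=1/(mt)$. For $1\le k\le t$ we obtain
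\begin{equation}\label{eq:var}
\E P(h_k-h)^2\le\frac{2}{mk}+\frac{C}{mt}\le\frac{C}{mk},\qquad\E Ph^2\le\frac Cm.
\end{equation}

Let $k_*$ be the largest power of two that is at most $t$, and set $h_{1/2}=0$. For $k=1,2,4,\dots,k_*$, the increment $d_k=h_k-h_{k/2}$ is determined by $Y_k$. It satisfies $|d_k|\le2\tau$ and $\E Pd_k^2\le C/(mk)$. By \eqref{eq:h2}, \eqref{eq:Pk} and Cauchy--Schwarz,
\[m\,\E(P'-P)d_k=m\,\E(P_k-P)d_k\le Cm\sqrt{\frac{kt}{N}}\sqrt{\frac1{mk}}+Cm\tau\frac{kt}{N}\le C\sqrt\rho.\]
There are at most $C\log N$ increments. For the remainder, \eqref{eq:h2}, \eqref{eq:var} and Lemma~\ref{lem:condition}(b) give
\[m\,\E(P'-P)(h-h_{k_*})\le Cm\sqrt{\frac{\eta}{mt}}+2m\tau\eta\le C\sqrt{\eta/r}.\]
Summing these bounds proves the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:excess}}

Write $v=v_V$, and keep $S_i$, $Y_k$ and $P_k$ from the previous proof. We first show that, for every $u\in(0,1]$,
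\begin{equation}\label{eq:level}
u\,\E P'(g>u)\le4u\,\E P(g>u/2)+\frac Cm\sqrt{\frac\rho s}\,\log N.
\end{equation}
We need this only for $u\ge4\tau$, and assume so. Put $w=u/\sqrt{s\rho}\ge u$.

\mypar{Points of large variance.} On $\{g>u\}$ we have $V\ge sP'$, by Lemma~\ref{lem:path}. Lemma~\ref{lem:smooth}(c) and Markov's inequality give
\[u\,P'(g>u,\ v>w)\le\frac{u}{smw}=\frac1m\sqrt{\frac\rho s}.\]

\mypar{Points of small variance.} Let $\lambda=u/(16w)\le1/16$ and $k=\lceil8\log N/(\lambda u)\rceil\le129\,w\log N/u^2$. Define
\[z_i(x)=\lambda\bigl(\phi(S_i,x)-u/2\bigr),\qquad D=\Bigl\{x:\ \sum_{i\le k}\bigl(z_i(x)-z_i(x)^2\bigr)\ge\log N\Bigr\}.\]
The set $D$ is determined by $Y_k$, and $|z_i|\le3/32$. Condition on $L$ and fix $x$.

If $g(x)\le u/2$, then $\E e^{z_i-z_i^2}\le\E(1+z_i)\le1$. So $\Pr[x\in D]\le1/N$.

If $g(x)>u$ and $v(x)\le w$, then $\E z_i\ge\lambda u/2$ and $\E z_i^2\le\lambda^2w=\lambda u/16$. The sum defining $D$ then has mean at least $7k\lambda u/16$ and variance at most $k\lambda u/8$. Since $k\lambda u\ge8\log N\ge8$, Chebyshev's inequality gives $\Pr[x\in D]\ge1/2$.

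Using these two facts together with \eqref{eq:h1} and \eqref{eq:Pk},
\[\E P'(g>u,\ v\le w)\le2\,\E P'(D)=2\,\E P_k(D)\le4\,\E P(D)+\frac{Ckt}{N}\le4\,\E P(g>u/2)+\frac{Ckt}{N}.\]
Since $t/N=\rho/m$, we have $ukt/N\le(C/m)\sqrt{\rho/s}\,\log N$. This proves \eqref{eq:level}.

\mypar{Summing over levels.} Let $u$ range over those of $4\tau,8\tau,16\tau,\ldots$ that are at most $1$. There are at most $C\log N$ of them. Since $g\le1$, pointwise we have
\[(g-\tau)_+\le4\tau+\sum_uu\,\mathbf 1\{g>u\},\qquad
\sum_uu\,\mathbf 1\{g>u/2\}\le4g\,\mathbf 1\{g>2\tau\}\le8(g-\tau)_+.\]
Let $P''$ be the restriction of $P'$ to $\{P'>2P\}$. Then $|P''|\le12H^2(P',P)$, so $\E|P''|\le12\eta$. Summing \eqref{eq:level} gives
\[\E P''(g-\tau)_+\le48\tau\eta+32\,\E P(g-\tau)_++\frac Cm\sqrt{\frac\rho s}\,\log^2N.\]
Finally, $P'-34P\le P''-32P$ and $m\tau=1/r$.\qed

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}

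\subsection{Proof of Lemma~\ref{lem:hard}}

Let $p\ge10N$ be prime, and let $\mathcal Z$ be the set of polynomials of degree at most $N$ over $\mathbb F_p$. The \emph{label} of a polynomial is its coefficient of degree $N$. Let $\cX_0$ be the disjoint union of $\mathbb F_p^2$ and $[k]\times\{0,1\}\times\mathcal Z$.

For $y\in\mathcal Z$ and $z=(z_1,\dots,z_k)\in\mathcal Z^k$, the distribution $P_{y,z}$ returns one of the following, each with probability $1/2$:
\begin{itemize}
\item a graph point $(x,y(x))$, with $x$ uniform in $\mathbb F_p$;
\item a share $(i,\sigma,z_i+\sigma y)$, with $(i,\sigma)$ uniform in $[k]\times\{0,1\}$.
\end{itemize}
The family $\cP_j$ consists of the $P_{y,z}$ for which $y$ has label $j$.

\mypar{Part (a).} Take $n=4\lceil C'\sqrt k\rceil$, where $C'$ is large in terms of $\beta$. Choose $C_\beta$ so that $n\le C_\beta\sqrt k$ and $n\le k$ whenever $k\ge C_\beta$.

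The test forms a candidate $z''-z'$ from each pair $(i,0,z')$, $(i,1,z'')$ in the first half of the sample. It selects a candidate whose graph contains the most points of the second half. It outputs $1$ if that candidate has label $1$, and $0$ otherwise.

Let $\TV(Q,P_{y,z})\le1/20$. Each true share has mass $1/(4k)$ under $P_{y,z}$, so at most $0.4k$ of them have mass below $1/(8k)$ under $Q$. Call an index \emph{good} if both of its true shares have $Q$-mass at least $1/(8k)$. There are at least $0.6k$ good indices.

Each draw in the first quarter of the sample is the true $0$-share of a new good index with conditional probability at least $(0.6k-n/4)/(8k)\ge1/25$. So at least $n/200$ such indices appear, except with probability $e^{-\Omega(n)}$. The second quarter then misses all of their true $1$-shares with probability at most $\exp(-n^2/(6400k))$. Thus $y$ is a candidate with probability at least $1-\beta/2$.

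The graph of $y$ has $Q$-mass at least $0.45$. The graph of any other polynomial in $\mathcal Z$ has $Q$-mass at most $N/(2p)+0.05\le0.1$. There are at most $n^2$ candidates, and they are independent of the second half. By Hoeffding's inequality and a union bound, $y$ beats all the others except with probability $n^2e^{-\Omega(n)}\le\beta/2$.

\mypar{Part (b).} Under prior $j$, let $y$ be uniform among the polynomials with label $j$, and let $z$ be uniform and independent of $y$. Use the same types of draw, the same points $x$, and the same pairs $(i,\sigma)$ in both datasets.

The values of $y$ at any $N$ or fewer distinct points are uniform under either prior. So the two polynomials can be coupled to agree at all sampled points. Given $y$, one share from each index is uniform, independently across indices. If both shares of an index are sampled, couple its $0$-shares to agree. Otherwise, couple its sampled share, if there is one, to agree.

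The datasets now differ only at draws of a pair $(i,1)$ for which $(i,0)$ is also drawn. The expected number of these is at most $N^2k/(4k)^2=N^2/(16k)$.\qed

\end{document}
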